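# Score-Based Variational Inference for Log-Concave Targets: Instability of the Riccati Update in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch and match (BaM) fits a Gaussian to a target distribution by repeatedly solving a Riccati matrix equation built from sampled scores. Its convergence theory covers Gaussian targets, and the non-Gaussian case was left open. We settle the question for smooth, strongly log-concave targets, on which gradient-based variational inference is known to converge. In every dimension $D\ge2$, we construct a Bayesian logistic regression posterior on which BaM converges with probability zero. This holds for every finite batch size, every initialization and every non-summable sequence of learning rates. With an infinite batch and any monotone such sequence, BaM fails from almost every initialization. The dimension is sharp: for $D=1$, we prove almost sure convergence on every target in the class. We also show that the instability requires a condition number above 3. Finally, we modify the Riccati equation so that infinite-batch convergence is restored in every dimension.

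## 1 Introduction

Black-box variational inference approximates a posterior distribution by using only evaluations of its log-density and its score. The usual approach runs stochastic gradient descent on the Kullback-Leibler (KL) divergence. Batch and match (Cai et al., 2024) instead matches scores on a batch of samples, through a proximal step with a closed form solution. It is affine equivariant and often needs far fewer score evaluations. Its authors proved convergence for Gaussian targets with an infinite batch. They observed convergence on non-Gaussian targets in experiments, and left the analysis of that case open.

In this paper, we consider smooth and strongly log-concave targets. This is the standard class for convergence theorems in variational inference, and logistic regression with a Gaussian prior is its standard example.

We make four contributions. First, we construct a logistic regression posterior in two or more dimensions for which *every* stationary point of BaM is unstable. Second, we prove that BaM almost surely fails to converge on this posterior for all finite batch sizes, initializations and non-summable learning rates, and that the failure persists without sampling noise. Third, we show that in one dimension BaM converges on the whole class, and that in any dimension its stationary points are stable when the condition number is at most 3. Finally, we identify the term of the Riccati equation that causes the failure, and prove infinite-batch convergence once it is removed.

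## 2 Background

Table 1 collects our notation. The target density is $p\propto e^{-f}$ on $\mathbb R^D$.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\theta=(\mu,\Sigma)\in\Theta$ | mean and positive definite covariance of a Gaussian $q_\theta$ |
| $m(\theta),\ \Gamma(\theta)$ | mean and covariance of $\nabla f(z)$ for $z\sim q_\theta$ |
| $H(\theta)$ | mean of $\nabla^2f(z)$ for $z\sim q_\theta$ |
| $\overline{x}$ | average of $x$ over the current batch |
| $\mathbb E_t,\ \mathbb P_t$ | conditioning on everything before batch $t$ is drawn |
| $\lvert\cdot\rvert,\ \langle\cdot,\cdot\rangle$ | Euclidean or Frobenius norm and inner product |
| $dm,\ d\Gamma$ | derivatives in the direction $(d\mu,d\Sigma)=(u,S)$ |

At step $t$, *batch and match* draws $B$ independent vectors $\xi\sim\mathcal N(0,I)$. For each one it forms $\delta=\Sigma_t^{1/2}\xi$, $z=\mu_t+\delta$ and $g=\nabla f(z)$. Given a learning rate $\lambda_t>0$ and $\eta_t=\lambda_t/(1+\lambda_t)$, it computes:

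$$
\begin{aligned}
U&=\lambda_t\big(\overline{gg^\top}-\bar g\bar g^\top\big)+\eta_t\,\bar g\bar g^\top\\
V&=\Sigma_t+\lambda_t\big(\overline{\delta\delta^\top}-\bar\delta\bar\delta^\top\big)+\eta_t\,\bar\delta\bar\delta^\top
\end{aligned}\tag{1}
$$

The next iterate is defined by:

$$
\Sigma_{t+1}U\Sigma_{t+1}+\Sigma_{t+1}=V,\qquad \mu_{t+1}=\mu_t+\eta_t\big(\bar\delta-\Sigma_{t+1}\bar g\big)\tag{2}
$$

For an *infinite batch* ($B=\infty$), averages are replaced by expectations.

The case $B=1$, $\lambda_t\to\infty$ is Gaussian score matching (Modi et al., 2023). That paper reported oscillations on some highly non-Gaussian targets. Its updates use small batches and no vanishing learning rate, so the observation does not separate sampling noise from instability. BaM also has factorized (Margossian et al., 2024) and low-rank (Modi et al., 2024) versions. A related proximal method was analyzed in (Kim, 2026), assuming a variational family rich enough to match scores exactly.

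Several methods that minimize the KL divergence are known to converge on smooth, strongly log-concave targets: projected and proximal stochastic gradient descent (Domke et al., 2023; Kim et al., 2023), Bures-Wasserstein gradient descent (Lambert et al., 2022) and a forward-backward scheme (Diao et al., 2023). To our knowledge, neither such a guarantee nor a counterexample was available for BaM.

Our probabilistic arguments follow known approaches to avoiding unstable points, in stochastic approximation (Pemantle, 1990; Brandière & Duflo, 1996; Benaïm, 1999) and in deterministic iterations (Lee et al., 2019; Panageas et al., 2019). We prove the versions that we need. The main new ingredient is a log-concave target with no stable point.

## 3 Problem Setup

**Definition 1.** *A target is* regular *with condition number $\kappa$ if $f$ is $C^2$ and $P\preceq\nabla^2f\preceq\kappa P$ everywhere, for some $P\succ0$. A* schedule *is a deterministic sequence $\lambda_t\in(0,\infty)$ with $\sum_t\lambda_t=\infty$. BaM* converges *if $\theta_t$ has a limit in $\Theta$, or equivalently if $q_{\theta_t}$ converges in total variation.*

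We exclude summable learning rates because they can freeze the iterates at an arbitrary point. The batch size is constant over time.

The question is whether BaM converges on every regular target. Definition 1 asks for very little, since the limit is not required to approximate the target well.

## 4 Non-Convergence in Two or More Dimensions

In this section, we derive the equations that a limit must satisfy. We then build a target for which all of their solutions are unstable, and show that the iterates avoid them.

### 4.1 Solution and Expansion of the Riccati Update

Let $a\ge0$, $U\succeq0$ and $V\succ0$, with $a>0$ or $U\succ0$. For $X\succ0$, the equation $XUX+aX=V$ reads $R^2-aR=V^{1/2}UV^{1/2}$, where $R=V^{1/2}X^{-1}V^{1/2}$. It can therefore be solved one eigenvalue at a time, as is done for regularized precision matrices in (Honorio & Jaakkola, 2013). Its unique positive definite solution is:

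$$
X=2V^{1/2}\Big(aI+\big(a^2I+4V^{1/2}UV^{1/2}\big)^{1/2}\Big)^{-1}V^{1/2}\tag{3}
$$

For $a=1$ this is the update of (Cai et al., 2024), and $X\preceq V$.

With $\delta=z-\mu$ and $g=\nabla f(z)$, define a one-sample field and its mean:

$$
\begin{aligned}
F(\theta,z)&=\big(\delta-\Sigma g,\ \ \delta\delta^\top-\Sigma gg^\top\Sigma\big)\\
h(\theta)=\mathbb E_{q_\theta}F(\theta,z)&=\big(-\Sigma m,\ \ \Sigma-\Sigma(\Gamma+mm^\top)\Sigma\big)
\end{aligned}\tag{4}
$$

**Lemma 2.** *Let the target be regular and let $\mathcal K\subset\Theta$ be compact. If $\theta_t\in\mathcal K$ and $\lambda_t\le1$, then:*

$$
\theta_{t+1}=\theta_t+\lambda_t\bar F_t+\lambda_t^2r_t\tag{5}
$$

*where $\bar F_t$ is the batch average of $F(\theta_t,z)$. Each conditional moment of $\bar F_t$ and of $r_t$ is bounded uniformly over such $\theta_t$ and $\lambda_t$.*

*Proof.* By eq.(2), $\Sigma_{t+1}-\Sigma_t=(V-\Sigma_t)-\Sigma_{t+1}U\Sigma_{t+1}$. Since $\Sigma_{t+1}\preceq V$ and $\nabla f$ grows linearly, the norm of this difference is at most $\lambda_t$ times a polynomial in $\overline{|\xi|^2}$. On the right-hand sides of this identity and of the mean update, replace $\Sigma_{t+1}$ by $\Sigma_t$ and $\eta_t$ by $\lambda_t$. The increment becomes $\lambda_t\bar F_t$, with an error of at most $\lambda_t^2$ times another such polynomial. □

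For $B=\infty$, let $G_\eta=\Gamma+(1-\eta)mm^\top$. Dividing eq.(2) by $1+\lambda$, the next covariance $\Sigma^+$ solves:

$$
\eta\,\Sigma^+G_\eta\Sigma^++(1-\eta)\Sigma^+=\Sigma\tag{6}
$$

The update is thus $\theta^+=\theta+\eta\Psi_\eta(\theta)$, where:

$$
\Psi_\eta(\theta)=\big(-\Sigma^+m,\ \ \Sigma^+-\Sigma^+G_\eta\Sigma^+\big),\qquad \Psi_0=h\tag{7}
$$

Every $f$ in this paper has a positive definite Hessian, and its first two derivatives grow at most exponentially. Hence $m$ and $\Gamma$ are analytic on $\Theta$. Stein's identity gives $\mathrm{Cov}(g,z)=H\Sigma$, and so:

$$
\Gamma\succeq H\Sigma H\succ0\tag{8}
$$

By eq.(3), $\Psi_\eta(\theta)$ is jointly analytic on $[0,1]\times\Theta$.

For every $\eta$, the zeros of $\Psi_\eta$ are the solutions of:

$$
m=0,\qquad \Gamma=\Sigma^{-1}\tag{9}
$$

We call them *stationary points*. Differentiating eq.(6) at such a point gives $(1+\eta)\,d\Sigma^+=S-\eta\Sigma\,d\Gamma\,\Sigma$. The derivative of $\Psi_\eta$ there is therefore:

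$$
J_\eta(u,S)=\Big(-\Sigma\,dm,\ \ -\tfrac1{1+\eta}\big(S+\Sigma\,d\Gamma\,\Sigma\big)\Big)\tag{10}
$$

**Definition 3.** *A stationary point is* unstable *if $J_\eta$ has an eigenvalue with positive real part for every $\eta\in[0,1]$.*

### 4.2 Bounds for the Stationary Points

Two consequences of convexity will let us control all stationary points at once.

**Lemma 4.** *Every stationary point satisfies $H\preceq\Sigma^{-1}$ and $\mathbb E_{q_\theta}f\le f(0)+D$.*

*Proof.* By eq.(8) and eq.(9), $(\Sigma^{1/2}H\Sigma^{1/2})^2\preceq I$, which gives the first claim. Convexity and Stein's identity give $\mathbb Ef-f(0)\le\mathbb E[z^\top g]=\mu^\top m+\mathrm{tr}(\Sigma H)\le D$. □

### 4.3 A Sum of Seven Exponentials

Let $D=2$, let $K$ be large and set $\varepsilon=e^{-\sqrt K}$. With $w_0=(K,0)$ and $w_\pm=(\tfrac12,\pm K)$, define:

$$
\begin{aligned}
f_\infty(z)&=\frac{e^{-K^2}}K\Big(e^{w_0^\top z}+e^{w_+^\top z}+e^{w_-^\top z}\Big)+\varepsilon\,\phi(z)\\
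\phi(z)&=\tfrac12e^{z_2-1/2}+\tfrac12e^{-z_2-1/2}+\tfrac17e^{7(z_1+z_2)-49}+e^{-(z_1+z_2)-1}
\end{aligned}\tag{11}
$$

We call the first three terms *walls*. They are large only on rare events, so they dominate the covariance of the gradient while adding almost nothing to its mean. The walls therefore set $\Sigma$, and the weak term $\varepsilon\phi$ moves $\mu$. A displacement of $\mu_2$ tilts the covariance, and the skewness of $\phi$ turns this tilt into a destabilizing force.

Write $f_\infty=\sum_kc_ke^{w_k^\top z}$ over all seven terms. Let $\tau_{kl}=w_k^\top\Sigma w_l$ and $p_k=c_ke^{w_k^\top\mu+\tau_{kk}/2}$. Then:

$$
\mathbb Ef_\infty=\sum_kp_k,\qquad m=\sum_kp_kw_k,\qquad \Gamma=\sum_{k,l}p_kp_l\big(e^{\tau_{kl}}-1\big)w_kw_l^\top\tag{12}
$$

For a wall $k\in\{0,+,-\}$, define:

$$
a_k=K^2p_k^2e^{\tau_{kk}}=\exp\big(2w_k^\top\mu+2\tau_{kk}-2K^2\big)\tag{13}
$$

With $\mathbf 1=(1,1)^\top$, $\nu=\mathbf 1^\top\mu$ and $v=\mathbf 1^\top\Sigma\mathbf 1-2$, we also have:

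$$
\mathbb E\nabla\phi=\big(e^{7\nu+49v/2}-e^{-\nu+v/2}\big)\mathbf 1+e^{(\Sigma_{22}-1)/2}\sinh(\mu_2)\,(0,1)^\top\tag{14}
$$

In this subsection, limits are taken as $K\to\infty$, uniformly over all stationary points. A quantity is *negligible* if it is $O(K^{-j})$ for every $j$. First, we locate the stationary points.

**Lemma 5.** *The stationary points for $f_\infty$ satisfy $\mu\to0$, $\Sigma\to I$, $a_0\to1$ and $a_\pm\to\frac12$. At these points, $p_k\le e^{-K^2/3}$ for each wall, and the function:*

$$
\Gamma-K^{-2}\sum_{k\in\{0,+,-\}}a_kw_kw_k^\top\tag{15}
$$

*has negligible value and negligible first derivatives in $\theta$.*

*Proof.* *Step 1: a coarse bound on the mean.* For large $K$ we have $f_\infty(0)\le1$, so Lemma 4 gives $p_k\le3$ for all $k$. For the four terms of $\phi$, this shows that $\mu_2$, $-\mu_2$, $7\nu$ and $-\nu$ are at most $\sqrt K+O(1)$. Hence $|\mu|=O(\sqrt K)$, and $w_k^\top\mu=O(K^{3/2})$ for each wall.

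*Step 2: an upper bound on the covariance.* By eq.(9) and eq.(12):

$$
2=\mathrm{tr}(\Sigma\Gamma)=\sum_{k,l}p_kp_l\,\tau_{kl}\big(e^{\tau_{kl}}-1\big)
$$

Every summand is nonnegative, so each is at most 2. Consider a wall. If $\tau_{kk}>K^2/2$, then $a_k\le2K^2/\big(\tau_{kk}(1-e^{-\tau_{kk}})\big)\le5$. If $\tau_{kk}\le K^2/2$, then eq.(13) gives $a_k\le5$ directly. In both cases eq.(13) implies $\tau_{kk}\le K^2+O(K^{3/2})$, and thus:

$$
p_k\le e^{-K^2/2+O(K^{3/2})}\le e^{-K^2/3}
$$

Since $\tau_{00}=K^2\Sigma_{11}$ and $\tau_{++}+\tau_{--}\ge2K^2\Sigma_{22}$, the matrix $\Sigma$ is bounded.

*Step 3: the mean equation.* The walls make a negligible contribution to $m/\varepsilon$. Since $m=0$, the vector in eq.(14) is negligible. The difference of its two coordinates shows that $\mu_2$ is negligible. Since $v$ is bounded, its first coordinate shows that $\nu$ is bounded and that $\nu+3v$ is negligible.

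*Step 4: the cross terms.* Now $\mu$ and $\Sigma$ are bounded, so:

$$
\mathrm{tr}\,\Sigma^{-1}=\mathbb E|\nabla f_\infty|^2\le4\sum_{k\in\{0,+,-\}}a_k\frac{|w_k|^2}{K^2}+4\varepsilon^2\,\mathbb E|\nabla\phi|^2=O(1)
$$

Hence $\Sigma\succeq cI$ for a constant $c>0$. For two distinct walls, $|w_k-w_l|\ge K$, and therefore the following is negligible:

$$
K^2p_kp_le^{\tau_{kl}}=\sqrt{a_ka_l}\,\exp\big(-\tfrac12(w_k-w_l)^\top\Sigma(w_k-w_l)\big)
$$

For a wall and a term of $\phi$, $p_kp_le^{\tau_{kl}}\le e^{-K^2/3+O(K)}$. For two terms of $\phi$, this product is $O(\varepsilon^2)$. All products $p_kp_l$ are negligible as well. Differentiating any of these exponentials in $\theta$ multiplies it by $O(K^2)$. This proves the claim about eq.(15).

*Step 5: the covariance equation.* The off-diagonal entry of $\Gamma=\Sigma^{-1}$, together with Step 3, shows that the following sum is negligible:

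$$
\frac{\Sigma_{12}+\mu_2}{\det\Sigma}+\frac{a_+-a_-}{2K}
$$

By eq.(13), $a_+/a_-=e^{4K(\Sigma_{12}+\mu_2)}$, so the two summands have the same sign. Thus $\Sigma_{12}$ and $a_+-a_-$ are both negligible.

The diagonal entries give $a_0=1/\Sigma_{11}+o(1)$ and $a_\pm=1/(2\Sigma_{22})+o(1)$. Each $\log a_k$ is therefore bounded, and eq.(13) gives $\tau_{kk}/K^2\to1$. It follows that $\Sigma\to I$, which gives the limits of the $a_k$. Finally $v\to0$, so $\mu\to0$ by Step 3. □

Next, we exhibit a positive eigenvalue.

**Lemma 6.** *For all sufficiently large $K$, every stationary point for $f_\infty$ is unstable.*

*Proof.* Fix $\eta\in[0,1]$. All estimates below are uniform in $\eta$. We look for a solution of $J_\eta(u,S)=\varepsilon\zeta\,(u,S)$ with $\zeta\in[4,6]$.

By eq.(10), the covariance part of this equation is:

$$
\big(1+(1+\eta)\varepsilon\zeta\big)\,\Sigma^{-1}S\Sigma^{-1}+d\Gamma=0\tag{16}
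$$

For each wall let $\ell_k=(w_k^\top u+w_k^\top Sw_k)/K$. By Lemma 5, up to a negligible multiple of $|u|+|S|$:

$$
d\Gamma=\frac2K\sum_{k\in\{0,+,-\}}a_k\ell_k\,w_kw_k^\top
$$

The inner product of eq.(16) with $S$ gives:

$$
(1+o(1))|S|^2+2\sum_ka_k\ell_k\Big(\ell_k-\frac{w_k^\top u}K\Big)=o(1)\,(|u|+|S|)\,|S|
$$

Since the $a_k$ have positive limits and $|w_k|/K$ is bounded, we get $|S|+\sum_k|\ell_k|=O(|u|)$. In particular $u=0$ forces $S=0$. So eq.(16) has a unique solution $S$ for each $u$, which is linear in $u$ and continuous in $\zeta$.

For $|u|\le1$ we have:

$$
\ell_0=u_1+KS_{11},\qquad \ell_\pm=\pm(u_2+S_{12})+KS_{22}+O(1/K)
$$

These are bounded, so $S_{11}$ and $S_{22}$ are $O(1/K)$. The off-diagonal entry of eq.(16) is $S_{12}+a_+\ell_+-a_-\ell_-=o(1)$. Since $a_\pm\to\frac12$, this yields:

$$
S_{12}=-\tfrac12u_2+o(1)\tag{17}
$$

We now turn to the mean part. The walls make a negligible contribution to $dm/\varepsilon$. By eq.(17), $dv=-u_2+o(1)$. Differentiating eq.(14) gives:

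$$
\frac{dm}\varepsilon=(8\,d\nu+24\,dv)\mathbf 1+(0,u_2)^\top+o(1)=\begin{pmatrix}8&-16\\8&-15\end{pmatrix}u+o(1)
$$

The equation $\zeta u+\Sigma\,dm/\varepsilon=0$ is thus a $2\times2$ linear system in $u$. Its determinant is continuous in $\zeta$ and equals $\zeta^2-7\zeta+8+o(1)$, uniformly on $[4,6]$. This polynomial equals $-4$ at $\zeta=4$ and $2$ at $\zeta=6$. So the determinant vanishes at some $\zeta\in(4,6)$, and $\varepsilon\zeta>0$ is an eigenvalue of $J_\eta$. □

### 4.4 A Logistic Regression Posterior

Here we turn $f_\infty$ into a regular target. Fix $K$ as in Lemma 6. For $D\ge2$, pad the seven vectors $w_k$ with zeros, and for an integer $n\ge1$ define:

$$
f_n(z)=\frac{|z|^2}{2n}+\sum_kn\log\Big(1+\frac{c_k}n\,e^{w_k^\top z}\Big)\tag{18}
$$

This is the negative log-posterior of a logistic regression with prior $\mathcal N(0,nI)$. For each $k$, there are $n$ observations with label 0, covariate $w_k$ and known offset $\log(c_k/n)$. The Hessian is bounded and is at least $I/n$, so the target is regular.

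The *unstable subspace* of $J_0$ is the real invariant subspace belonging to its eigenvalues with positive real part.

**Theorem 7.** *For all sufficiently large $n$ and all $D\ge2$, every stationary point $\theta$ for $f_n$ has the following properties:*

*i. It is unstable.*

*ii. The span of $\{F(\theta,z):z\in\mathbb R^D\}$ contains a nonzero vector of the unstable subspace of $J_0$.*

*Proof.* First let $D=2$. Constants may depend on $K$ but not on $n$. We have $\nabla f_n\to\nabla f_\infty$ pointwise and $|\nabla f_n(z)|\le Ce^{C|z|}$. By differentiating the Gaussian density and using dominated convergence, $m$ and $\Gamma$ converge in $C^1$ on compact subsets of $\Theta$.

The $w_k$ positively span the plane, so:

$$
f_n(z)\ge\sum_k\log\big(1+c_ke^{w_k^\top z}\big)\ge c|z|-C
$$

At a stationary point, Lemma 4 gives $\mathbb Ef_n\le f_\infty(0)+2$. This bounds $\mu$ and $\Sigma$, and hence also $\Sigma^{-1}=\Gamma$. So the stationary points for all $n$ lie in a single compact subset of $\Theta$.

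Suppose that claim i fails for infinitely many $n$. Passing to a convergent subsequence of the offending pairs $(\theta,\eta)$, we obtain a stationary point for $f_\infty$ at which some $J_\eta$ has no eigenvalue with positive real part. This contradicts Lemma 6.

For claim ii, we show that the values of $F$ span all five dimensions. Suppose that a vector $b$ and a symmetric matrix $A$ satisfy, for all $z$:

$$
b^\top(\delta-\Sigma g)+\delta^\top A\delta-g^\top\Sigma A\Sigma g=0
$$

As $|\delta|\to\infty$ we have $g=\delta/n+O(1)$, so the quadratic terms give $A=\Sigma A\Sigma/n^2$. By Lemma 4, $\Sigma\preceq H^{-1}\prec nI$. Hence $A=0$. The linear terms then give $b=\Sigma b/n$, so $b=0$.

Now let $D>2$. Denote the first two coordinates by $a$ and the others by $o$. Then $\Gamma_{oo}=\Sigma_{oo}/n^2$ and $\Gamma_{oa}=\Sigma_{oa}H_{aa}/n$. At a stationary point, $\mu_o=0$ and $\Gamma_{oo}=(\Sigma^{-1})_{oo}\succeq\Sigma_{oo}^{-1}$, so $\Sigma_{oo}\succeq nI$. Moreover:

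$$
I=(\Gamma\Sigma)_{oo}=\Sigma_{oa}H_{aa}\Sigma_{ao}/n+\Sigma_{oo}^2/n^2
$$

This forces $\Sigma_{ao}=0$ and $\Sigma_{oo}=nI$. On the set of parameters with these blocks and $\mu_o=0$, each $\Psi_\eta$ is the two-dimensional field padded with zeros. The same is true of $F(\theta,z)$ when $z_o=0$. Both claims therefore follow from the case $D=2$. □

### 4.5 Finite Batches

We can now prove our main result. It needs no monotonicity or decay condition on the schedule.

**Theorem 8.** *Let $D\ge2$ and let the target be that of Theorem 7. For every finite batch size, every schedule and every initialization, BaM converges with probability zero.*

*Proof.* *Step 1: learning rates that do not vanish.* Suppose that $\eta_t\ge c>0$ along a subsequence. Almost surely, for each rational $x\in\mathbb R^D$ there is a further subsequence along which all $B$ vectors $\xi$ tend to $x$. If $\theta_t\to(\mu,\Sigma)$, the mean update then gives $\Sigma^{1/2}x=\Sigma\nabla f_n(\mu+\Sigma^{1/2}x)$ for all such $x$. This is impossible, because $\nabla f_n$ is not affine. From now on we assume $\lambda_t\to0$. By starting at a later time, we also assume $\lambda_t\le1$.

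*Step 2: a limit must be stationary.* Let $\Lambda_T=\sum_{t<T}\lambda_t$. For a compact $\mathcal K\subset\Theta$, consider the martingale:

$$
\sum_{t<T}1[\theta_t\in\mathcal K]\,(\theta_{t+1}-\mathbb E_t\theta_{t+1})
$$

By Lemma 2, its increments have variance $O(\lambda_t^2)$. Since $\sum_t\lambda_t^2/\Lambda_{t+1}^2<\infty$, Kronecker's lemma shows that it is $o(\Lambda_T)$ almost surely. Apply this to a sequence of compact sets whose interiors exhaust $\Theta$. If $\theta_t\to\theta$, then summing eq.(5) and dividing by $\Lambda_T$ gives $h(\theta)=0$.

*Step 3: a repelling coordinate.* Fix a stationary point $\theta^*$. Write $\theta-\theta^*=(x_u,x_c)$, where $x_u$ is in the unstable subspace of $J_0$ and $x_c$ is in the complementary invariant subspace. The center-stable manifold theorem (Kelley, 1967) provides a $C^3$ map $\psi$, with $\psi(0)=0$ and $\psi'(0)=0$, such that $h$ is tangent to the graph $x_u=\psi(x_c)$ near $\theta^*$.

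Let $y(\theta)=x_u-\psi(x_c)$ near $\theta^*$. Extend it by a cutoff to a bounded function with bounded first and second derivatives. Near $\theta^*$, the function $y'h$ vanishes where $y=0$. Hence $y'h=A(\theta)y$, where $A$ is continuous and $A(\theta^*)$ is the restriction of $J_0$ to its unstable subspace. For a suitable inner product on that subspace, we obtain near $\theta^*$:

$$
\langle y,y'h\rangle\ge c|y|^2\tag{19}
$$

In particular, $y$ vanishes at all nearby stationary points.

The derivative $y'(\theta^*)$ is the projection onto the unstable subspace. By Theorem 7.ii, $\mathbb E|y'\bar F|^2=B^{-1}\mathbb E|y'F|^2>0$ at $\theta^*$. By continuity, $\mathbb E|y'\bar F|^2$ is bounded away from zero nearby.

Let $Y_t=y(\theta_t)$. For $\theta_t$ near $\theta^*$, Lemma 2 and Taylor's formula give $Y_{t+1}=Y_t+\lambda_ty'\bar F_t+\lambda_t^2\tilde r_t$, where $\tilde r_t$ has bounded conditional moments. So there are a closed ball $\mathcal B$ around $\theta^*$ and constants $\alpha,\beta>0$ such that, whenever $t$ is large and $\theta_t\in\mathcal B$:

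$$
\begin{aligned}
\text{i.}\quad&\mathbb E_t|Y_{t+1}|^2\ge|Y_t|^2+\alpha\lambda_t^2\\
\text{ii.}\quad&\mathbb E_t|Y_{t+1}|\ge|Y_t|-\beta\lambda_t^2\\
\text{iii.}\quad&\mathbb E_t|Y_{t+1}-Y_t|^4\le\beta^2\lambda_t^4
\end{aligned}\tag{20}
$$

For i, expand the square and use eq.(19). The error $O(\lambda_t^2|Y_t|+\lambda_t^3)$ is absorbed by taking $\mathcal B$ small and $t$ large. For ii, use Jensen's inequality and $|Y_t+\lambda_ty'h|\ge|Y_t|$.

*Step 4: escape.* For a large $t_0$, let $\mathcal E$ be the event that $\theta_t\in\mathcal B$ for all $t\ge t_0$ and that $Y_t\to0$. We claim that $\mathbb P(\mathcal E)=0$.

If $\sum_t\lambda_t^2=\infty$, then eq.(20.i) and the boundedness of $y$ show that the iterates leave $\mathcal B$ almost surely.

Otherwise, fix $j\ge t_0$. Let $\sigma^2=\sum_{t\ge j}\lambda_t^2$ and $\rho^2=\alpha\sigma^2/8$. Let $T$ be the first $t\ge j$ with $\theta_t\notin\mathcal B$ or $|Y_t|\ge\rho$. If $T>j$, then optional stopping, eq.(20) and the Cauchy-Schwarz inequality give:

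$$
\begin{aligned}
\alpha\sigma^2\,\mathbb P_j(T=\infty)&\le2\rho^2+2\,\mathbb E_j\big[|Y_T-Y_{T-1}|^2\,1[T<\infty]\big]\\
&\le\tfrac14\alpha\sigma^2+2\beta\sigma^2\sqrt{\mathbb P_j(T<\infty)}
\end{aligned}
$$

Thus $\mathbb P_j(T<\infty)\ge\min\big(\frac12,(\frac{\alpha}{8\beta})^2\big)$. This also holds if $T=j$.

If $\theta_T\notin\mathcal B$, then $\mathcal E$ fails. Otherwise $|Y_T|\ge\rho$. From time $T$ until the iterates leave $\mathcal B$, eq.(20) gives $|Y_t|\ge\rho-\beta\sigma^2+M_t$, where $M_t$ is a centered martingale with total variance at most $\beta\sigma^2$. For large $j$ we have $\beta\sigma^2\le\rho/4$. The one-sided Kolmogorov inequality bounds the conditional probability of $\inf_tM_t\le-\rho/2$ by:

$$
\frac{\beta\sigma^2}{\beta\sigma^2+\rho^2/4}=\frac{32\beta}{32\beta+\alpha}<1
$$

On the complementary event, the iterates either leave $\mathcal B$ or keep $|Y_t|\ge\rho/4$, and $\mathcal E$ fails.

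Therefore $\mathbb P_j(\mathcal E)\le1-c$ for all large $j$, with $c>0$ independent of $j$. Lévy's zero-one law gives $\mathbb P(\mathcal E)=0$.

Finally, the interiors of countably many balls $\mathcal B$ cover the stationary points. By Step 2 and eq.(19), convergence implies one of countably many events $\mathcal E$, up to a null set. □

The argument also covers a natural gradient method in which the Hessian is replaced by outer products of gradients. Diagonal versions of this replacement are used in (Khan et al., 2018), and other drawbacks of it are discussed in (Kunstner et al., 2019).

**Remark 9.** *Consider $\Sigma_{t+1}^{-1}=(1-\eta_t)\Sigma_t^{-1}+\eta_t\overline{gg^\top}$ and $\mu_{t+1}=\mu_t-\eta_t\Sigma_{t+1}\bar g$, with a finite batch and a schedule that tends to zero. Lemma 2 holds with $F=(-\Sigma g,\ \Sigma-\Sigma gg^\top\Sigma)$, whose mean is again $h$. Since $\nabla f_n$ is onto, the values of this $F$ span the whole space. Steps 2 to 4 show that this method also converges with probability zero on the same target.*

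### 4.6 Infinite Batches

Here we show that the failure remains when sampling noise is removed. A stationary initialization now stays fixed, so a null set of exceptions is unavoidable.

**Theorem 10.** *Let the target be that of Theorem 7 and let $B=\infty$. For every schedule that has a limit in $[0,\infty]$, the initializations from which BaM converges form a set of Lebesgue measure zero.*

*Proof.* Let $\eta_t\to\eta_*$, and note that $\sum_t\eta_t=\infty$. If $\theta_t\to\theta$, summing the updates gives $\Psi_{\eta_*}(\theta)=0$. So $\theta$ is stationary.

Fix a stationary point and let $J=J_{\eta_*}$. For an eigenvalue $\zeta$ of $J$, let $\omega(\zeta)=2\,\mathrm{Re}\,\zeta+\eta_*|\zeta|^2$. By Theorem 7, some $\omega(\zeta)$ is positive. Choose $\gamma>0$ below this value and different from every $\omega(\zeta)$.

Split vectors as $x=x_++x_-$ according to whether $\omega>\gamma$ or $\omega<\gamma$. Use the norm given by a real Jordan basis, scaled so that the nilpotent part is sufficiently small. The quadratic form $Q(x)=|x_+|^2-|x_-|^2$ and its bilinear form then satisfy:

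$$
2Q(x,Jx)+\eta_*Q(Jx)>\gamma Q(x)\qquad(x\neq0)
$$

This inequality persists under small changes of $J$ and $\eta_*$. By the mean value formula, there is a closed ball $\mathcal B$ around the stationary point with the following property. For all large $t$, the difference $x_t$ of two trajectories that lie in $\mathcal B$ at time $t$ satisfies:

$$
Q(x_{t+1})\ge(1+\gamma\eta_t)\,Q(x_t)
$$

Suppose that both trajectories stay in $\mathcal B$ from a large time $j$ onwards. Then $Q(x_j)\le0$, since otherwise $Q(x_t)\to\infty$. The closed set of time-$j$ states of such trajectories therefore meets each line in a fixed $Q$-positive direction at most once. By Fubini's theorem, it is a null set.

It remains to pull this set back to time zero. For $\eta\in(0,1)$, the map $\theta\mapsto\theta^+$ is analytic on the connected set $\Theta$. Let $\mu$ be the mode of the target and let $\Sigma\to0$. Then $m$, $\Gamma$ and $\Sigma^+$ tend to zero. The derivatives $dm$ and $d\Gamma$ stay bounded, by the heat equation for Gaussian expectations. By eq.(6) and eq.(7), the derivative of the update tends to $(u,S)\mapsto(u,S/(1-\eta))$, which is invertible.

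The update is therefore a local diffeomorphism almost everywhere, so preimages of null sets are null. A countable union over times $j$ and balls $\mathcal B$ completes the proof. □

## 5 Conditions for Convergence

In this section, we show that the counterexample needs its second dimension, a condition number above 3, and the nonlinear part of the score in the Riccati equation.

### 5.1 One Dimension

We first study the flow of $h$. The variance is denoted by $s$. By affine equivariance, we may assume $f'(0)=0$ and $1\le f''\le\kappa$.

**Lemma 11.** *For a regular target with $D=1$, there is a unique stationary point. It is asymptotically stable and attracts every solution of $\dot\theta=h(\theta)$.*

*Proof.* The flow is $\dot\mu=-sm$ and $\dot s=s-s^2\mathbb Eg^2$. Since $\mathbb Eg^2\ge s$, the variance stays bounded. Since $\mu m\ge\mu^2-\kappa|\mu|\sqrt s$, so does the mean. Then $\mathbb Eg^2$ is bounded, and $s$ stays away from zero. Every forward orbit is thus relatively compact in $\Theta$.

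The function $\sqrt s\,\mathbb Eg^2=(2\pi)^{-1/2}\int f'(z)^2e^{-(z-\mu)^2/(2s)}dz$ increases with $s$. Therefore:

$$
\mathrm{div}\big(s^{-3/2}h\big)=-s^{-1/2}H-\tfrac12s^{-3/2}-\partial_s\big(\sqrt s\,\mathbb Eg^2\big)<0
$$

By Dulac's criterion there is no periodic orbit. The same inequality gives $\mathrm{tr}\,J_0<0$ at every stationary point.

Change coordinates so that a given stationary point is $(0,1)$. Then:

$$
-J_0=\begin{pmatrix}\mathbb Ef''&\frac12\mathbb E[zf'']\\2\,\mathbb E[f'f'']&1+\mathbb E[zf'f'']\end{pmatrix}
$$

Its determinant is $\mathbb Ef''+(\mathbb Ef'')^2\,\widetilde{\mathrm{Cov}}(z,f'(z))$, where the covariance is taken under the Gaussian reweighted by $f''$. This covariance is nonnegative because $f'$ is increasing. Hence every stationary point is a sink.

By the Poincaré-Bendixson theorem, every orbit converges to one of these sinks. Their basins are disjoint open sets that cover the connected set $\Theta$, so there is exactly one. □

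**Theorem 12.** *Let $D=1$ and let the target be regular. For every $B\in\{1,2,\dots,\infty\}$, every initialization and every schedule with $\sum_t\lambda_t^2<\infty$, BaM converges almost surely to the unique stationary point.*

*Proof.* We use the following form of the lemma of (Kushner & Clark, 1978). Let $\theta_{t+1}=\theta_t+\lambda_th(\theta_t)+e_t$, where $h$ is locally Lipschitz, $\lambda_t\to0$, $\sum_t\lambda_t=\infty$ and $\sum_te_t$ converges. If the iterates stay in a compact subset of the basin of an asymptotically stable point, then they converge to that point.

By Lemma 2, $\sum_te_t$ converges almost surely on the event that the iterates stay in a compact subset of $\Theta$. By Lemma 11, it suffices to show that this event has probability one.

We will use one observation three times. Let $x_t$ have increments bounded above. Let $N_t$ be determined by the history up to and including batch $t$, with $\sup_t\mathbb E_tN_t^2<\infty$ almost surely. Suppose that $x_{t+1}-x_t\le\lambda_tN_t$ and $\mathbb E_tN_t\le0$ whenever $t$ and $x_t$ exceed finite, possibly random, thresholds. Then $\sup_tx_t<\infty$ almost surely. Indeed, $\sum_t\lambda_t(N_t-\mathbb E_tN_t)$ converges, which bounds the rise during every excursion above the threshold. Note also that $\lambda_tN_t\to0$.

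We drop the index $t$, assume $\lambda\le\frac18$, and let $\chi=\overline{\xi^2}$. By eq.(1):

$$
\tfrac\lambda2\,\overline{g^2}\le U\le\lambda\,\overline{g^2},\qquad 1+\tfrac\lambda2\chi\le V/s\le1+\lambda\chi
$$

Since $U(s^+)^2+s^+=V\ge s$, we also have:

$$
s^+\ge\tfrac12\min\big(s,\sqrt{s/U}\big),\qquad \log\frac{s^+}s=\log\frac Vs-\log(1+Us^+)\tag{21}
$$

*The variance is bounded above.* By eq.(21), $\log(1+Us^+)\ge\frac14\min(Us,1)$. Since $|g|\ge|z|$:

$$
\log(s^+/s)\le\lambda\Big(\chi-\tfrac18\,\overline{\min(sz^2,16)}\Big)
$$

As $s\to\infty$, the mean of the bracket tends to $-1$, uniformly in $\mu$. The observation applies to $\log s_t$.

*The mean is bounded.* By eq.(1) and eq.(2), $|\mu^+-\mu|\le2\sqrt{\eta V}$. This is bounded because $s_t$ is bounded and $\lambda_t\chi_t\to0$.

Let $\mu\ge4$ and $36\lambda s\le1$, and let $\mathcal A$ be the event $\kappa\sqrt{s\chi}\le\mu/2$. On $\mathcal A$ we have $\bar g\ge f'(\mu)/2$ and $U\le\frac94\lambda f'(\mu)^2$. By eq.(21), $s^+\bar g\ge\min\big(s\mu/4,\sqrt{s/\lambda}/6\big)\ge s$. Outside $\mathcal A$, we use $\bar g\ge-\kappa\sqrt{s\chi}$ and $s^+\le s(1+\chi)$. Together:

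$$
\mu^+-\mu\le\eta\Big(\sqrt s\,\bar\xi-s\,1_{\mathcal A}+\kappa s^{3/2}(1+\chi)^{3/2}\,1_{\mathcal A^c}\Big)
$$

The bracket has nonpositive mean once $\mu$ exceeds a threshold that depends on $\sup_ts_t$. The observation applies to $\mu_t$, and by symmetry to $-\mu_t$.

*The variance is bounded below.* By eq.(21) and $s^+\le V$:

$$
-\log(s^+/s)\le\lambda\Big(s(1+\chi)\,\overline{g^2}-\tfrac14\min(\chi,1)\Big)
$$

Since $\mu_t$ is bounded, the bracket has negative mean for small $s$. The observation applies to $-\log s_t$. □

By Theorems 8 and 12, finite-batch BaM can be tuned to converge on every regular target in $\mathbb R^D$ if and only if $D=1$.

### 5.2 Well-Conditioned Targets

Next, we rule out unstable points under a condition that does not depend on the dimension.

**Theorem 13.** *If the target is regular with $\kappa\le3$, then at every stationary point all eigenvalues of $J_0$ have negative real part.*

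*Proof.* Change coordinates so that the stationary point is $(0,I)$. Then $\mathbb Eg=0$ and $\mathbb E[gg^\top]=I$. By Lemma 4, $\nabla^2f\preceq3P\preceq3H\preceq3I$. Also $\nabla^2f\succeq aI$ for some $a>0$. The Gaussian Poincaré inequality gives:

$$
I=\Gamma\preceq\mathbb E\big[(\nabla^2f)^2\big]\preceq3H
$$

Let $X=u+\frac12Sg$ and $Z=u+\frac12Sz$. Both have second moment $|u|^2+\frac14|S|^2$, and:

$$
\mathbb E[X^\top Z]=|u|^2+\tfrac14\mathrm{tr}(S^2H)\ge|u|^2+\tfrac1{12}|S|^2
$$

Differentiating under the expectation gives $u^\top dm+\frac14\langle S,d\Gamma\rangle=\mathbb E[X^\top\nabla^2f\,Z]$. The Hessian is within $\frac{3-a}2$ of $\frac{3+a}2I$ in spectral norm. Therefore:

$$
\begin{aligned}
u^\top dm+\tfrac14\langle S,S+d\Gamma\rangle&\ge\tfrac{3+a}2\big(|u|^2+\tfrac1{12}|S|^2\big)-\tfrac{3-a}2\big(|u|^2+\tfrac14|S|^2\big)+\tfrac14|S|^2\\
&=a|u|^2+\tfrac a6|S|^2
\end{aligned}
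$$

By eq.(10), the left-hand side is the quadratic form of $-J_0$ for the squared norm $|u|^2+\frac14|S|^2$. It is positive definite, which proves the claim. □

### 5.3 A Convergent Riccati Update

The difference $\Gamma-H\Sigma H$ in eq.(8) is the covariance of the part of the score that no affine function explains. It can be removed by replacing each gradient with its least squares affine fit on the samples. Regression is also used for variational inference in (Salimans & Knowles, 2013). For an infinite batch, this replacement keeps $m$ and turns $\Gamma$ into $H\Sigma H$ in eq.(6). The update keeps its closed form and is unchanged on Gaussian targets.

**Theorem 14.** *For every regular target and every initialization, there is $\lambda^*>0$ with the following property. For every schedule with $\lambda_t\le\lambda^*$, the modified infinite-batch update converges to the Gaussian that minimizes $\mathcal{KL}(q\,\|\,p)$.*

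*Proof.* Up to a constant, twice the KL divergence is $\mathcal L=2\,\mathbb Ef-\log\det\Sigma$. Its gradient is $(2m,\ H-\Sigma^{-1})$, and its sublevel sets are compact. Let $\Psi_\eta$ now denote the modified field, and let $A=\Sigma^{1/2}H\Sigma^{1/2}$. Then:

$$
\langle\nabla\mathcal L,\Psi_0\rangle=-m^\top\Sigma m-m^\top\Sigma H\Sigma m-\mathrm{tr}\big((A-I)^2(A+I)\big)
$$

On the initial sublevel set, this is at most $-c|\nabla\mathcal L|^2$, and $|\Psi_0|\le C|\nabla\mathcal L|$. By eq.(7), $|\Psi_\eta-\Psi_0|\le C\eta(|\Psi_\eta|+|m|)$ there. For small $\eta$, this is $O(\eta|\nabla\mathcal L|)$.

For small enough $\lambda^*$, Taylor's formula and induction therefore give:

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac c2\,\eta_t|\nabla\mathcal L(\theta_t)|^2
$$

Since $\sum_t\eta_t=\infty$, a subsequence converges to a critical point. The function $\mathcal L$ is strictly convex in the mean and the Cholesky factor (Challis & Barber, 2013), so this point is its unique minimizer. Since $\mathcal L(\theta_t)$ is non-increasing, the whole sequence converges to it. □

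## 6 Concluding Remarks

The guarantees of KL-based variational inference for smooth, strongly log-concave targets do not extend to BaM beyond one dimension. Our counterexample is qualitative. The constants $K$ and $n$ are large, and we give no lower bound on the size of the persistent motion, so the result is compatible with the good behavior of BaM in experiments. Theorem 13 is local, and it leaves open the largest condition number for which convergence is global. Another direction is a finite-batch analysis of the update in Section 5.3, where the regression introduces a bias of its own.
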